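\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}

\title{Fast Fourier Integral Operators and Kirchhoff Migration\\ without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast algorithms for Fourier integral operators rely on Taylor expansions of the phase. The first-arrival traveltimes of seismic imaging have kinks even in a smooth medium, and no such expansions. We show that convexity can take the place of smoothness. If the phase is a difference of two Lipschitz convex functions, then the operator on a grid of $N^d$ points can be set up and applied in $(N/\eps)^d$ operations, up to logarithmic factors. The result is correct to any polynomial precision for a phase that differs from the given one by at most $\eps$ of a cycle. The bound holds in every dimension, and is optimal in both $N$ and $\eps$ up to logarithms.

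It follows that first-arrival Kirchhoff migration has quasilinear cost in every $C^{1,1}$ medium, whatever its caustics. In two dimensions we obtain quasilinear cost in \emph{every} medium of bounded slowness, by a different algorithm which adds shifted traces. In three dimensions no algorithm of that kind exists: there are media made of two materials for which it needs $N^5$ operations up to logarithms, the cost of direct summation.
\end{abstract}

\section{Introduction}

This paper is about the numerical application of operators such as
\begin{equation}\label{eq:fio}
(Lf)(x)=\int_{\R^d}a(x,\xi)\,e^{2\pi i\Phi(x,\xi)}\hat f(\xi)\,d\xi
\end{equation}
when the phase $\Phi$ is not differentiable. For smooth phases the problem is well understood. On an $N\times N$ grid, Cand\`es, Demanet and Ying lowered the cost from $O(N^4)$ to $O(N^{2.5}\log N)$ in \cite{CDY1}, and then to $O(N^2\log N)$ with the butterfly algorithm \cite{CDY2}.

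The main application put forward in both papers is Kirchhoff migration. Let the earth be the half-space $H=\{x\in\R^d:x_d\ge-2\}$, $d\ge2$, with a Borel slowness $\sigma:H\to[0,1]$. The first-arrival traveltime is
\[
\tau(x,x')=\inf_\gamma\int_\gamma\sigma\,ds,
\]
where $\gamma$ ranges over rectifiable curves in $H$ from $x$ to $x'$. A source $x_s$ and receivers $y$ lie in the part $[0,1]^{d-1}\times\{-2\}$ of the surface. From the recorded traces $F_y(t)$ one forms the image
\begin{equation}\label{eq:mig}
g(x)=\sum_yF_y\bigl(\tau(x,y)+\tau(x,x_s)\bigr),\qquad x\in[0,1]^d.
\end{equation}
With $N$ samples in each direction, the data and the image have size $N^d$, and direct summation costs $N^{2d-1}$.

\subsection{Nonsmooth phases}

The smooth theory applies to \eqref{eq:mig} only as long as rays do not cross. Beyond that point $\tau$ has kinks, on a set which is unknown in advance and can be very complicated. Real media also have interfaces, and then $\tau$ is merely Lipschitz. We ask when \eqref{eq:fio} and \eqref{eq:mig} can nevertheless be computed in time nearly proportional to the size of the data.

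\subsection{Discretization}

Let $N$ be a power of two. Let $X\subset[0,1)^{d_1}$ and $Y\subset[0,1)^{d_2}$ be the Cartesian grids of mesh $1/N$, and put $m=d_1+d_2$. Let $\Omega\subset[-N,N]$ be a set of consecutive integers. We study
\begin{equation}\label{eq:K}
(Kf)(x)=\sum_{y\in Y}\sum_{\omega\in\Omega}e^{2\pi i\omega\Phi(x,y)}f(y,\omega),\qquad x\in X.
\end{equation}
The choice $d_1=d_2=d$, $\Omega=\{N\}$ gives the discrete form of \eqref{eq:fio} for a phase homogeneous of degree one, with $\xi=N(y-(\frac12,\dots,\frac12))$. The choice $d_1=d$, $d_2=d-1$, $\Omega=\{-N,\dots,N\}$ and
\begin{equation}\label{eq:migphase}
\Phi(x,y)=\tau(x,y)+\tau(x,x_s)
\end{equation}
gives \eqref{eq:mig} for the traces $F_y(t)=\sum_\omega f(y,\omega)e^{2\pi i\omega t}$. Here we identify $y$ with the surface point $(y,-2)$. Amplitudes are discussed in Section~\ref{sec:disc}.

We measure accuracy by a backward error in the phase. Throughout,
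\[
1/N\le\eps\le1,\qquad \eta=\eps/N,\qquad 0\le\delta\le1/2 .
\]
An \emph{$(\eps,\delta)$-scheme} consists of a preprocessing step, which reads values of the phase, and an evaluation step, which applies a matrix $\tilde K$ to any given $f$. We require that there be a function $\tilde\Phi$ on $X\times Y$ with
\begin{equation}\label{eq:scheme}
|\tilde\Phi(x,y)-\Phi(x,y)|\le\eta,\qquad
\bigl|\tilde K(x;y,\omega)-e^{2\pi i\omega\tilde\Phi(x,y)}\bigr|\le\delta
\end{equation}
for all $x,y,\omega$. In migration, this says that each traveltime is wrong by at most a fraction $\eps$ of the shortest period, and that the sum is otherwise computed to precision $\delta$. In particular, every entry of $\tilde K$ is within $2\pi\eps+\delta$ of that of $K$.

The \emph{cost} of a scheme includes its preprocessing. It counts arithmetic operations, roundings, elementary functions, and evaluations of the functions that define the problem. All our algorithms are deterministic.

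\subsection{Convexity in place of smoothness}

Let $U=[-1,2]^m$. We say that $\Psi$ \emph{controls} $\Phi$ if $\Psi+\Phi$ and $\Psi-\Phi$ are both convex on $U$. Thus $\Psi_1+\Psi_2$ controls the difference $\Psi_1-\Psi_2$ of two convex functions.

\begin{theorem}\label{thm:convex}
Let $\Phi$ and $\Psi$ be $L$-Lipschitz on $U$, and suppose that $\Psi$ controls $\Phi$. For $\delta>0$, the operator \eqref{eq:K} has an $(\eps,\delta)$-scheme, which uses only values of $\Phi$ and $\Psi$, of cost
\[
O\Bigl((N^{d_1}+N^{d_2}|\Omega|)\log N+\bigl(1+|\Omega|\sqrt\eta\,\bigr)\,\eta^{-m/2}\log^{4m+4}(N/\delta)\Bigr).
\]
The constant depends only on $m$ and $L$.
\end{theorem}

The hypothesis holds for all $C^{1,1}$ phases, and for the minimum or maximum of any family of phases bounded in $C^{1,1}$. For $d\ge2$ it holds for every homogeneous phase that is $C^2$ away from $\xi=0$, so the origin in frequency needs no special treatment. It also holds for \eqref{eq:migphase} when $\sigma$ is Lipschitz, bounded away from zero, and \emph{semiconcave}, which means that $\sigma(x+w)+\sigma(x-w)-2\sigma(x)\le C|w|^2$. The Appendix verifies these statements.

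\begin{corollary}\label{cor}
(a) A discrete Fourier integral operator in dimension $d$, whose phase is a difference of Lipschitz convex functions, has an $(\eps,\delta)$-scheme of cost $O\bigl((N/\eps)^d\log^{8d+4}(N/\delta)\bigr)$.

(b) If $\sigma$ is Lipschitz, semiconcave and bounded away from zero, then migration in dimension $d$ has an $(\eps,\delta)$-scheme of cost $O\bigl(N^d\eps^{1-d}\log^{8d}(N/\delta)\bigr)$.
\end{corollary}

Proposition~\ref{prop:opt} shows that the factor $(N/\eps)^d$ in (a) cannot be improved. In the plane, the hypotheses in (b) can be dropped altogether.

\begin{theorem}\label{thm:plane}
Let $d=2$. For every Borel slowness $0\le\sigma\le1$, migration has an $(\eps,0)$-scheme, which uses only values of $\tau$, of cost $O(N^2\eps^{-2}\log^3N)$. The constant is absolute.
\end{theorem}

When the medium is given as a weighted grid graph, one more factor $\log N$ pays for computing the traveltimes as well (Section~\ref{sec:plane}).

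After resampling the traces, the algorithm of Theorem~\ref{thm:plane} uses only additions. More generally, call a \emph{positive scheme} a straight-line program with the following properties. Its inputs are samples $F_y(t)$. Its operations have the form $\alpha u+\beta u'$ with $\alpha,\beta\ge0$. Its output at $x$ is $\sum_{y,t}w(x,y,t)F_y(t)$, where for each pair $(x,y)$ the weights are not all zero, and vanish unless $|t-\Phi(x,y)|\le1/N$. The program may depend on the medium in any way.

\begin{theorem}\label{thm:lower}
Let $d=3$. There is a constant $C$ such that, for all large $N$, some medium with $\sigma\in\{\frac12,1\}$, constant on the cubes of the grid of mesh $1/N$, forces every positive scheme to perform at least $N^5/\log^CN$ operations.
\end{theorem}

\subsection{Outline of the algorithm}

Cut $[0,1)^m$ into blocks of side $h\approx\sqrt\eta$. On such a block a smooth kernel is close to one plane wave. A kernel with kinks is not, and the number of plane waves that it needs varies greatly from block to block. The preprocessing for Theorem~\ref{thm:convex} has three steps.
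\begin{enumerate}
\item Cover each block by parallelepipeds $P$ on which $\Phi$ is within $\eta$ of an affine function. They can be very thin and have any orientation.
\item Blend the affine functions into a phase $\tilde\Phi$ that is smooth on the scale of each $P$.
\item Expand the piece of the kernel carried by $P$ into about $h^m/|P|$ plane waves from a fixed lattice.
\end{enumerate}
Plane waves separate $x$ from $y$. The operator is therefore a sparse matrix between two layers of small FFTs.

The central estimate is $\sum_P1/|P|=O(\eta^{-m})$. It holds because a small cell forces the slopes of $\Psi$ to fill a set of volume $\eta^m/|P|$, and by convexity these sets can be chosen with bounded overlap. The total number of plane waves is then the same as for a smooth phase.

\subsection{Significance}

Corollary~\ref{cor} and Theorem~\ref{thm:plane} give quasilinear migration without locating caustics, separating branches or smoothing the medium. The algorithms never read the full traveltime table, which has $N^{2d-1}$ entries. We know of no earlier bound below direct summation for general convex phases, or for general planar media. Theorem~\ref{thm:lower} shows that the planar result depends on topology, and that in space the regularity of the medium matters.

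The price is a polynomial dependence on $1/\eps$, whereas analytic phases allow a polylogarithmic one. By Proposition~\ref{prop:opt}, this price is already unavoidable for the class $C^{1,1}$.

\subsection{Related work}

The estimates of \cite{CDY1} allow the phase to be rough in $x$, but need several derivatives in $\xi$. Those of \cite{CDY2}, which builds on \cite{MB}, assume joint analyticity. Later butterfly methods treat the singularity at $\xi=0$ \cite{LYY}, generalized Radon transforms \cite{HFDY}, and phases that are smooth on rectangular blocks \cite{Yang}. Ying and Fomel \cite{YF} handle sharp frequency cutoffs. In smooth media, caustics have been treated by changing the representation of the operator, or by composing short propagations \cite{HUVW,LQB}. Those methods address the multi-arrival problem, which differs from ours. Sparsity of smooth operators in wave packet frames is proved in \cite{CD,CNR}, and smoothing on the scale $N^{-1/2}$ is the basis of Smith's parametrix for $C^{1,1}$ coefficients \cite{Smith}.

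Our cells are Macbeath regions \cite{Mac} of the epigraph of a convex function. The exponent $m/2$ is that of Dudley's approximation of convex bodies by polytopes \cite{Dud}. A piecewise affine phase does not by itself give a fast algorithm, because the pieces are not product sets. Lemma~\ref{lem:pack} is a version for functions of the volume-sensitive bound of Arya, Arya, da Fonseca and Mount \cite{AAFM}, and uses their idea of passing to the polar body. We include a direct proof. The covering follows H\"ormander's treatment of slowly varying metrics \cite[Section 1.4]{Hor}.

The planar algorithm has the structure of multilevel backprojection \cite{BB,UHS}, except that each square chooses its own groups of receivers. The noncrossing property behind Lemma~\ref{lem:plane} is known for planar graphs; see Li and Parter \cite{LP} and Zheng and Prigan \cite[Lemma 7]{ZP}. The encoding of vectors by distances in Section~\ref{sec:lower} is in the spirit of \cite{RV}.

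\subsection{Contents}

Section~\ref{sec:est} contains the geometric estimates. Section~\ref{sec:alg} describes the algorithms and proves Theorems~\ref{thm:convex} and~\ref{thm:plane}. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:disc} discusses extensions and limitations.

\section{Analytical Estimates}\label{sec:est}

\subsection{Background}

In the setting of Theorem~\ref{thm:convex}, constants depend only on $m$ and $L$, and we may assume that $N$ is large. Let $h$ be the power of two with $\sqrt\eta\le h<2\sqrt\eta$. Then $1/N\le h<2/\sqrt N$. Put $V=[-\frac12,\frac32]^m$.

The function $\Psi$ is convex. For the analysis, extend it to a convex $L$-Lipschitz function on $\R^m$. The algorithm will evaluate it only in $U$. Define
\begin{gather*}
v(z)=3\eta^{-1}\bigl(\Psi(z)+|z|^2\bigr),\qquad D_z(w)=v(z+w)+v(z-w)-2v(z),\\
S(z)=\{w\in\R^m:D_z(w)\le1\}.
\end{gather*}
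The function $D_z$ is even and convex, and
\[
6|w|^2/\eta\le D_z(w)\le6(L|w|+|w|^2)/\eta .
\]
Hence $S(z)$ is a symmetric convex body which contains a ball of radius $c\eta$ and lies in the ball of radius $h$. Let $\|\cdot\|_z$ be the norm with unit ball $S(z)$.

We use one observation repeatedly. If $u$ is convex and $g$ is $u$ minus an affine function supporting it at $z$, then
\begin{equation}\label{eq:supp}
0\le g(z+w)\le g(z+w)+g(z-w)=u(z+w)+u(z-w)-2u(z).
\end{equation}

\begin{lemma}\label{lem:slow}
(i) If $\|z'-z\|_z\le\frac18$, then $\frac14\|\cdot\|_z\le\|\cdot\|_{z'}\le4\|\cdot\|_z$.

(ii) For $z\in V$, the phase $\Phi$ is within $\eta/3$ of an affine function on $z+S(z)$.
\end{lemma}

\begin{proof}
(i) Apply \eqref{eq:supp} to $v$, so that $0\le g\le1$ on $z+S(z)$. If $\|z'-z\|_z\le\frac12$ and $\|w\|_z\le\frac12$, then
\[
D_{z'}(w)=g(z'+w)+g(z'-w)-2g(z')\le2 .
\]
By convexity $D_{z'}(w/2)\le1$. This proves $\|\cdot\|_{z'}\le4\|\cdot\|_z$. If $\|z'-z\|_z\le\frac18$, it follows that $\|z-z'\|_{z'}\le\frac12$, and we can exchange the two points.

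(ii) The functions $u_\pm=v\pm3\Phi/\eta$ are convex on $U$. Their second differences at $z$ are nonnegative and add up to $2D_z$. By \eqref{eq:supp}, on $z+S(z)$ each of them exceeds an affine function by an amount in $[0,2]$. Finally, $\Phi=\eta(u_+-u_-)/6$.
\end{proof}

\subsection{The total volume of slopes}

\begin{lemma}\label{lem:pack}
Let $z_1,\dots,z_n\in V$ and $0<\kappa\le1$. If no point belongs to more than $M$ of the sets $z_k+\kappa S(z_k)$, then
\[
\sum_{k=1}^n\frac1{|S(z_k)|}\le CM\kappa^{-m}\eta^{-m}.
\]
\end{lemma}

\begin{proof}
Fix $z\in V$, and consider the set of approximate slopes
\[
T(z)=\{p:\ v(z+w)\ge v(z)+p\cdot w-1\text{ for all }w\}.
\]
Taking $w=p/|p|$ shows that $T(z)$ lies in the ball of radius $C/\eta$. It is a compact convex set with support function
\[
w\mapsto\inf_{t>0}\frac{v(z+tw)-v(z)+1}{t};
\]
see \cite[Section XI.2]{HUL}.

Let $\|w\|_z=1$, and let $g$ be as in \eqref{eq:supp} for $u=v$. Then $g(z+w)+g(z-w)=1$. For $t\ge1$ we have $g(z\pm tw)/t\ge g(z\pm w)$ by convexity, and for $t\le1$ we have $1/t\ge g(z\pm w)$. The values of the support function at $w$ and $-w$ therefore add up to at least $1$. In other words, $T(z)-T(z)$ contains the polar body $S(z)^\circ$.

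If $p^*$ is the centroid of a convex body $T\subset\R^m$, then $-(T-p^*)\subset m(T-p^*)$ \cite[Section 2.3]{Sch}. Hence $T-T\subset(m+1)(T-p^*)$. With $a=1/(2m+2)$, we obtain $p^*+2aS(z)^\circ\subset T(z)$. Put
\[
T_0(z)=p^*+aS(z)^\circ .
\]
John's ellipsoid theorem gives $|T_0(z)|\ge c/|S(z)|$.

Let $p\in T_0(z)$ and $v_p(z')=v(z')-p\cdot z'$. Since $p+aS(z)^\circ\subset T(z)$,
\begin{equation}\label{eq:grow}
v_p(z+w)-v_p(z)\ge a\|w\|_z-1\qquad\text{for all }w.
\end{equation}
For $w\in S(z)$, applying this to $-w$ gives $v_p(z+w)-v_p(z)\le D_z(w)+1\le2$. Also $\min v_p\ge v_p(z)-1$. So the set $E_p=\{v_p\le\min v_p+3\}$, which depends only on $p$, satisfies
\[
z+S(z)\subset E_p\subset z+(4/a)S(z).
\]
The second inclusion follows from \eqref{eq:grow}.

Now fix $p$. For every $k$ with $p\in T_0(z_k)$, the set $z_k+\kappa S(z_k)$ lies in $E_p$ and has volume at least $(\kappa a/4)^m|E_p|$. There are thus at most $CM\kappa^{-m}$ such indices. Integrating over $|p|\le C/\eta$ gives $\sum_k|T_0(z_k)|\le CM\kappa^{-m}\eta^{-m}$.
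\end{proof}

\subsection{Traveltimes in the plane}

Let $d=2$, and let $\sigma$ be as in Theorem~\ref{thm:plane}. Then $\tau$ is symmetric, obeys the triangle inequality, and satisfies $\tau(x,x')\le|x-x'|$.

Let $A\subset[0,1]^2$ be a closed square of side $r$, and let $\theta>0$ be such that $r/\theta$ is an integer. Place $4r/\theta$ equally spaced points $b_i$ around $\partial A$, starting at a corner. For two receivers define
\[
d_A(y,y')=\osc_i\bigl(\tau(b_i,y)-\tau(b_i,y')\bigr),
\]
where $\osc$ denotes the maximum minus the minimum.

\begin{lemma}\label{lem:plane}
(i) If $y_1<\dots<y_n$, then $\sum_jd_A(y_j,y_{j+1})\le16r$.

(ii) The oscillation of $\tau(\cdot,y)-\tau(\cdot,y')$ on all of $A$ is at most $d_A(y,y')+2\theta$.
\end{lemma}

\begin{proof}
(i) Fix two points $b,b'$ and let $g(y)=\tau(b,y)-\tau(b',y)$. Suppose that four receivers $t_1<t_2<t_3<t_4$ satisfy
\[
\max(g(t_1),g(t_3))<\min(g(t_2),g(t_4)).
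\]
Join $b$ to $t_1,t_3$ and $b'$ to $t_2,t_4$ by curves that are optimal to within $\kappa$. The first two form a path from $t_1$ to $t_3$, and the last two form a path from $t_2$ to $t_4$. These paths lie in a half-plane and have interlaced endpoints on its boundary, so they meet. Exchanging tails at a common point gives, for some odd $i$ and even $j$,
\[
\tau(b,t_j)+\tau(b',t_i)\le\tau(b,t_i)+\tau(b',t_j)+2\kappa .
\]
That is, $g(t_j)\le g(t_i)+2\kappa$, which is false for small $\kappa$.

The same argument applies to $-g$. So the sequence $g(y_j)$ crosses almost every level at most twice, and its total variation is at most $2\osc g\le4|b-b'|$. Let $g_i$ be the function $g$ for the pair $b_i,b_{i+1}$. Then $d_A(y,y')\le\sum_i|g_i(y)-g_i(y')|$, and the sum in (i) is at most $(4r/\theta)\cdot4\theta$.

(ii) Every curve from $x\in A$ to the surface meets $\partial A$. Hence $\tau(x,y')=\tau(x,b)+\tau(b,y')$ for some $b\in\partial A$, and
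\[
\tau(x,y)-\tau(x,y')\le\tau(b,y)-\tau(b,y').
\]
By symmetry, both extreme values of the difference on $A$ are attained on $\partial A$. The difference is $2$-Lipschitz, and each boundary point is within $\theta/2$ of some $b_i$.
\end{proof}

\section{Algorithms}\label{sec:alg}

\subsection{Preprocessing step: the cells}

We first approximate $S(z)$ by a parallelepiped, using a simple form of Lenstra's rounding procedure \cite{Len}.

\begin{lemma}\label{lem:frame}
For $z\in V$, one can compute in $O(\log N)$ operations an invertible matrix $M_z$ whose columns lie in $S(z)$ and such that $S(z)\subset4M_z[-1,1]^m$.
\end{lemma}

\begin{proof}
Start with $M=c\eta I$. Test the finitely many $n\in\frac1m\Z^m$ with $\frac32\le|n|_\infty\le\frac52$. If $Mn\in S(z)$ for one of them, substitute $Mn$ for a column $i$ of $M$ with $|n_i|\ge\frac32$, and repeat. Each substitution multiplies $|\det M|$ by at least $\frac32$. Since $|\det M|\le h^m$, there are $O(\log N)$ rounds.

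Suppose that at the end some $w\in S(z)$ has $|M^{-1}w|_\infty=4$. By convexity and symmetry, $S(z)$ contains $M[-\frac1m,\frac1m]^m$, and hence $w/2+M[-\frac1{2m},\frac1{2m}]^m$. This set contains one of the tested points $Mn$, a contradiction.
\end{proof}

Write $|w|_z=|M_z^{-1}w|_\infty$ and $P_z(t)=\{z':|z'-z|_z\le t\}$. Then
\begin{equation}\label{eq:norms}
\|w\|_z/m\le|w|_z\le4\|w\|_z .
\end{equation}
Set $\rho=1/(32m)$ and $\mu=64m$, so that $P_z(4\rho)\subset z+\frac18S(z)$. Applying Lemma~\ref{lem:slow}(i) twice, through a common point, gives
\begin{equation}\label{eq:comp}
P_z(4\rho)\cap P_{z'}(4\rho)\ne\emptyset\quad\Longrightarrow\quad|\cdot|_{z'}\le\mu\,|\cdot|_z .
\end{equation}

Partition $[0,1)^m$ into \emph{blocks} $Q$ of side $h$. Each block is processed separately, as follows. Distances to $Q$ are taken in the maximum norm.
\begin{enumerate}
\item Accept one point of $Q$.
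\item Whenever a point $z$ is accepted, compute $M_z$. Add to a queue those points $z+M_zn$, with $n\in(\rho/\mu)\Z^m$ and $|n|_\infty\le3\rho$, that are within distance $h$ of $Q$.
\item Remove points from the queue one at a time until it is empty. Accept a point unless it belongs to $P_z(\rho)$ for a previously accepted $z$.
\end{enumerate}
Let $z_1,\dots,z_{n_Q}$ be the accepted points, in order. We abbreviate the subscript $z_k$ to $k$, call $P_k=P_k(4\rho)$ a \emph{cell}, and put
\[
W_Q=\sum_kh^m/|P_k| .
\]

\begin{lemma}\label{lem:cover}
The procedure terminates, and the following hold.

(i) The sets $P_k(2\rho)$ cover $Q$.

(ii) Each cell lies within distance $2h$ of $Q$ and meets $O(1)$ cells of $Q$.

(iii) $\sum_QW_Q=O(\eta^{-m/2})$.

(iv) We have $n_Q^2=O(W_Q)$. The cells of $Q$, and the pairs of them that meet, are found in $O(W_Q\log N)$ operations.
\end{lemma}

\begin{proof}
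Call $P_k(\rho/2\mu)$ the core of $P_k$. If the cores of $P_j$ and $P_k$ met, with $j<k$, then \eqref{eq:comp} would give $|z_k-z_j|_j\le\rho/2+\rho/2\mu\le\rho$. Then $z_k$ would have been rejected. So the cores are disjoint. Their volumes are at least $c\eta^m$, which proves termination.

(i) Let $z\in Q\cap P_k(3\rho)$. Some queued point $z'\in P_k(3\rho)$ satisfies $|z-z'|_k\le\rho/\mu$. Whether or not it was accepted, $z'\in P_j(\rho)$ for some $j$. By \eqref{eq:comp}, $z\in P_j(2\rho)$. Thus $Q\cap\bigcup_kP_k(2\rho)$ is open in $Q$. It is also closed in $Q$ and nonempty, so it equals $Q$.

(ii) The first claim is clear. By \eqref{eq:comp}, the cells that meet $P_k$ have disjoint cores of volume comparable to $|P_k|$, all contained in $P_k(C)$.

(iii) By \eqref{eq:norms}, the core of $P_k$ contains $z_k+(\rho/8\mu)S(z_k)$, and $|P_k|$ is comparable to $|S(z_k)|$. By (ii), a point lies in cores of only $O(1)$ blocks. Apply Lemma~\ref{lem:pack} to the centers of all blocks together. This gives $\sum_QW_Q\le Ch^m\eta^{-m}$.

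(iv) Disjointness of the cores gives $\sum_k|P_k|\le Ch^m$. By the Cauchy--Schwarz inequality,
\[
n_Q^2\le\sum_k|P_k|\;\sum_k\frac1{|P_k|}\le CW_Q .
\]
The queue receives $O(n_Q)$ points. We can therefore afford to test every queued point, and every cell, against every cell of the block. Lemma~\ref{lem:frame} adds $O(n_Q\log N)$ operations.
\end{proof}

\subsection{Preprocessing step: the plane waves}

Fix a block $Q$. Let $\ell_k(z)=c_k+p_k\cdot(z-z_k)$ be the affine function that agrees with $\Phi$ at $z_k$ and at the $m$ points $z_k+M_ke_i$. By Lemma~\ref{lem:slow}(ii),
\[
|\Phi-\ell_k|\le\tfrac23\eta\,(1+|t|_1)\qquad\text{at }z_k+M_kt\in z_k+S(z_k).
\]
Hence $|\Phi-\ell_k|\le\eta$ on $P_k$, and $|\Phi-\ell_k|\le C\eta$ on $z_k+S(z_k)$.

Suppose that $z\in P_j\cap P_k$. By Lemma~\ref{lem:slow}(i), the set $z+\frac18S(z)$ lies in both $z_j+S(z_j)$ and $z_k+S(z_k)$, and it contains a ball of radius $c$ for $|\cdot|_k$. The affine function $\ell_j-\ell_k$ is $O(\eta)$ on that ball. Therefore
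\begin{equation}\label{eq:aff}
|\ell_j-\ell_k|\le C\eta\quad\text{on }P_k,\text{ whenever }P_j\text{ meets }P_k .
\end{equation}

Call a family of functions on a cube \emph{uniformly Gevrey} if $|\partial^\alpha g|\le C^{|\alpha|+1}(\alpha!)^2$ with one constant $C$. This property is preserved by sums and products of boundedly many functions, by affine substitutions with bounded matrices, and by exponentiation. If such a $g$ is supported in a fixed cube, then $|\hat g(\zeta)|\le Ce^{-c\sqrt{|\zeta|}}$. See \cite[Chapter 1]{Rod} for these facts.

Let $e(u)=\exp(-1/u)$ for $u>0$ and $e(u)=0$ otherwise. The function
\[
\beta(s)=\frac{e(2-2|s|)}{e(2-2|s|)+e(2|s|-1)}
\]
is Gevrey, equals $1$ for $|s|\le\frac12$, and vanishes for $|s|\ge1$. For a vector $t$, write $\beta(t)=\prod_i\beta(t_i)$. Put $B_k=4\rho M_k$, so that $P_k=z_k+B_k[-1,1]^m$, and define
\[
\varphi_k(z)=\beta\bigl(B_k^{-1}(z-z_k)\bigr),\qquad
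\chi_k=\varphi_k\prod_{j<k}(1-\varphi_j),\qquad
\tilde\Phi=\sum_k\chi_k\ell_k\quad\text{on }Q .
\]
By Lemma~\ref{lem:cover}(i), $\sum_k\chi_k=1-\prod_k(1-\varphi_k)=1$ on $Q$. So $|\tilde\Phi-\Phi|\le\eta$ on $Q$, which is the first half of \eqref{eq:scheme}. The phase $\tilde\Phi$ need not be continuous across blocks.

Split $\Omega$ into intervals $I$ of $J=\min(|\Omega|,1/h)$ integers, the last one possibly shorter. There are at most $1+|\Omega|h$ of them.

\begin{lemma}\label{lem:waves}
Let $R=C\log^2(N/\delta)$ with $C$ large. For each block $Q$ and interval $I$, one can compute in $O(W_QR^{2m+2})$ operations a sum of $O(W_QR^{m+1})$ terms
\begin{equation}\label{eq:waves}
\sum_{(n,\nu)\in\Z^m\times\Z}a_{Q,I}(n,\nu)\exp2\pi i\Bigl(\frac{n\cdot z}{8h}+\frac{\nu\omega}{4J}\Bigr)
\end{equation}
which is within $\delta$ of $e^{2\pi i\omega\tilde\Phi(z)}$ for all $z\in Q$ and $\omega\in I$.
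\end{lemma}

\begin{proof}
Let $\omega_0=\min I$ and fix $k$. Put $r_k=\sum_j\chi_j(\ell_j-\ell_k)$, summed over the cells that meet $P_k$. Then $\tilde\Phi=\ell_k+r_k$ on $Q\cap P_k$. In the real variables $(t,s)$ given by $z=z_k+B_kt$ and $\omega=\omega_0+2Js$, define
\[
g(t,s)=\chi_k(z)\,\beta(s)\exp2\pi i\bigl(\omega\,r_k(z)+(\omega-\omega_0)\,p_k\cdot(z-z_k)\bigr).
\]
This function is supported in $[-1,1]^{m+1}$. On $Q\times I$ we have
\begin{equation}\label{eq:piece}
\chi_k(z)e^{2\pi i\omega\tilde\Phi(z)}=g(t,s)\exp2\pi i\bigl(\omega c_k+\omega_0\,p_k\cdot(z-z_k)\bigr).
\end{equation}

We claim that $g$ is uniformly Gevrey. Only $O(1)$ of the $\varphi_j$ are nonzero on $P_k$, and for these the matrices $B_j^{-1}B_k$ are bounded by \eqref{eq:comp}. So the $\chi_j$ are uniformly Gevrey in $t\in[-1,1]^m$. By \eqref{eq:aff}, so is $r_k/\eta$. For $|s|\le1$ we have $|\omega|\eta\le3$. Finally,
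\[
|p_k\cdot M_ke_i|=|\Phi(z_k+M_ke_i)-\Phi(z_k)|\le Lh,
\]
so $(\omega-\omega_0)\,p_k\cdot(z-z_k)$ is a bilinear form in $(s,t)$ with coefficients $O(Jh)=O(1)$. This proves the claim.

Periodize the right side of \eqref{eq:piece} with period $8h$ in each coordinate of $z$ and period $4J$ in $\omega$. By Lemma~\ref{lem:cover}(ii), its values on $Q\times I$ do not change. Its Fourier coefficient of index $(n,\nu)$ is an explicit unimodular factor times
\[
\Delta_k\,\hat g(\zeta_{n,\nu}),\qquad
\zeta_{n,\nu}=\Bigl(B_k^T\Bigl(\frac n{8h}-\omega_0p_k\Bigr),\ \frac\nu2-2Jc_k\Bigr),\qquad
\Delta_k=\frac{|\det B_k|}{2(8h)^m}.
\]
The points $\zeta_{n,\nu}$ form a translated lattice. Its fundamental parallelepiped has volume $\Delta_k$ and diameter $O(1)$. Comparing sums with integrals, we find that $O(R^{m+1}/\Delta_k)$ of these points satisfy $|\zeta|_\infty\le R$, and that the moduli of the remaining coefficients add up to at most $Ce^{-c\sqrt R}$.

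We keep the indices with $|\zeta|_\infty\le R$. They are listed, in $O(R^{m+2}/\Delta_k)$ operations, by a graph search in $\Z^{m+1}$ within the region $|\zeta|_\infty\le R+C$. The search starts from a rounded solution of $\zeta=0$. It reaches every kept index, because rounding a point of a segment changes $\zeta$ by $O(1)$.

For each kept index, compute $\hat g(\zeta)$ by the trapezoidal rule with mesh $1/(3R)$. This takes $O(R^{m+1})$ operations. By Poisson summation the error is at most $\sum_{j\ne0}|\hat g(\zeta+3Rj)|\le Ce^{-c\sqrt R}$.

Now sum over $k$. Since $\sum_k1/\Delta_k=O(W_Q)$, the number of terms and the cost are as stated. The total error is at most $Cn_QR^{m+1}e^{-c\sqrt R}$. As $n_Q=O(N^m)$, this is at most $\delta$.
\end{proof}

\subsection{Evaluation step}

Write $Q=Q'\times Q''$ and $n=(n',n'')$ according to the splitting $z=(x,y)$. Let $\tilde K$ be the matrix whose entries on $Q\times I$ are given by \eqref{eq:waves}. It satisfies \eqref{eq:scheme}, and it is applied as follows.
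\begin{enumerate}
\item For each $Q''$ and $I$, compute
\[
u_{Q'',I}(n'',\nu)=\sum_{y\in Y\cap Q''}\sum_{\omega\in I}\exp2\pi i\Bigl(\frac{n''\cdot y}{8h}+\frac{\nu\omega}{4J}\Bigr)f(y,\omega).
\]
This array has period $8hN$ in each coordinate of $n''$ and period $4J$ in $\nu$. One zero-padded FFT gives all its values.
\item For each stored coefficient, add $a_{Q,I}(n,\nu)\,u_{Q'',I}(n'',\nu)$ to the entry $n'\bmod8hN$ of an array $G_{Q'}$.
\item For each $Q'$, compute $(\tilde Kf)(x)=\sum_{n'}G_{Q'}(n')e^{2\pi in'\cdot x/8h}$ on $X\cap Q'$ by one FFT.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Steps 1 and 3 cost $O(N^{d_2}|\Omega|\log N)$ and $O(N^{d_1}\log N)$. By Lemmas~\ref{lem:cover} and~\ref{lem:waves}, Step 2 and the preprocessing together cost
\[
O\Bigl((1+|\Omega|h)R^{2m+2}\sum_QW_Q\Bigr)=O\bigl((1+|\Omega|\sqrt\eta)\,\eta^{-m/2}\log^{4m+4}(N/\delta)\bigr).\qedhere
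\]
\end{proof}

Corollary~\ref{cor} follows by taking $m=2d$, $|\Omega|=1$ in (a), and $m=2d-1$, $|\Omega|=2N+1$ in (b).

\subsection{Arbitrary planar media}\label{sec:plane}

Let $\Phi$ be given by \eqref{eq:migphase} with $d=2$. Let $\theta$ be the largest power of two with $\theta\le\eta/(4\log_2N)$, and let $[t]$ denote a multiple of $\theta$ nearest to $t$. Form the quadtree of closed squares from $[0,1]^2$ down to side $1/N$. Let $x_A$ be the corner of $A$ with the smallest coordinates. The corners of the leaves are the points of $X$.

Each square $A$, of side $r$, will carry a list $\mathcal R(A)\subset Y$ of \emph{representatives}. For each $y\in\mathcal R(A)$ it stores a trace $F_{A,y}(t)$ on the window
\begin{equation}\label{eq:window}
t\in\theta\Z,\qquad|t-\Phi(x_A,y)|\le4r .
\end{equation}
\begin{enumerate}
\item At the root, set $\mathcal R(A)=Y$ and $F_{A,y}=F_y$. The samples are obtained by zero-padded FFTs.
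\item For a child $A'$ of $A$, scan $\mathcal R(A)$ from left to right. The first element becomes a representative of $A'$. Each later $y$ is assigned to the latest representative $y'$ if $d_{A'}(y,y')\le\theta$. Otherwise it becomes a new representative. Representatives are assigned to themselves. If $y$ is assigned to $y'$, put
\[
\Delta_{A'}(y)=[\tau(x_{A'},y)-\tau(x_{A'},y')].
\]
\item Set $F_{A',y'}(t)=\sum_yF_{A,y}(t+\Delta_{A'}(y))$, summed over the $y$ assigned to $y'$.
\item At the leaf $A$ with corner $x$, output $\sum_{y\in\mathcal R(A)}F_{A,y}([\Phi(x,y)])$.
\end{enumerate}
Step 2 does not involve the data, and is the preprocessing step.

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
First we check that Step 3 uses only stored values. If $A$ has side $r$ and $t$ lies in the window of $(A',y')$, then
\[
|t+\Delta_{A'}(y)-\Phi(x_{A'},y)|\le2r+\theta/2 .
\]
Moreover $|\Phi(x_{A'},y)-\Phi(x_A,y)|\le\sqrt2\,r$. The sum of these two bounds is less than $4r$.

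Next consider the accuracy. Fix $x$ and $y$. Follow the squares $A_0\supset\dots\supset A_l$ from the root to the leaf with corner $x$, where $l=\log_2N$. Let $y=y_0,y_1,\dots,y_l$ be the successive representatives of $y$. The output at $x$ is exactly $\sum_yF_y(\tilde\Phi(x,y))$, where
\[
\tilde\Phi(x,y)=[\Phi(x,y_l)]+\sum_{j=1}^l\Delta_{A_j}(y_{j-1}).
\]
By Lemma~\ref{lem:plane}(ii), $\Delta_{A_j}(y_{j-1})$ is within $3\theta+\theta/2$ of $\Phi(x,y_{j-1})-\Phi(x,y_j)$. Hence $|\tilde\Phi-\Phi|\le4l\theta\le\eta$.

Finally, consecutive representatives of a square $A$ other than the root satisfy $d_A>\theta$. Lemma~\ref{lem:plane}(i) then gives $|\mathcal R(A)|\le1+16r/\theta$, and this also holds at the root. Each comparison in Step 2 costs $O(r/\theta)$, and each window \eqref{eq:window} has $O(r/\theta)$ samples. So a square costs $O(r^2/\theta^2)$, and a level of the tree costs $O(\theta^{-2})$. Including Step 1, the total is $O(\theta^{-2}\log N)=O(N^2\eps^{-2}\log^3N)$.
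\end{proof}

Suppose now that the medium is a rectangular grid graph in $H$, of mesh $1/N$ and with $O(N^2)$ vertices. Assume that it covers the image square, that the source and receivers are vertices, and that each edge has a constant slowness in $[0,\frac12]$. Put $\sigma=1$ off the edges. A curve then gains nothing by leaving the graph, so $\tau$ is the graph distance. The algorithm needs $\tau$ only between surface vertices and points on edges. Klein's structure \cite{Klein} for a planar graph with $n$ vertices is built in time $O(n\log n)$, and returns the distance from a vertex of the outer face to any vertex in time $O(\log n)$. The whole computation, from the edge weights and the data to the image, therefore costs $O(N^2\eps^{-2}\log^4N)$.

\subsection{The adjoint operator}

Both evaluation steps are linear programs. Transposing and conjugating them applies $\tilde K^*$ at the same cost, up to a constant. The two computed operators are exact adjoints, as iterative inversion requires.

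\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the convex bound}

\begin{proposition}\label{prop:opt}
Let $d_1=d_2=d$, $\Omega=\{N\}$, $\eps\le\frac1{10}$ and $\delta\le\eps$.

(i) A deterministic $(\eps,\delta)$-scheme that works for all $1$-Lipschitz phases controlled by $\Psi=|z|^2$ needs $c(N/\eps)^d$ values of $\Phi$ in the worst case, for large $N$.

(ii) If the phases are only assumed to be $C$-Lipschitz with $\|D^2\Phi\|_{L^{2d}}\le C$, for a suitable constant $C$, then $N^{2d}$ values are needed.
\end{proposition}

\begin{proof}
Let $b$ be smooth and supported in the open unit ball, with $b(0)=1$. For a grid point $z_0$, let $\Phi_0(z)=3\eta\,b((z-z_0)/r)$. This phase belongs to the class in (i) for $r=C\sqrt\eta$, and to the class in (ii) for $r=1/(2N)$. We can choose $c\eta^{-d}$, respectively $N^{2d}$, such phases with disjoint supports.

Run the scheme on $\Phi=0$. If it makes no query in the support of one of them, it returns the same $\tilde K$ for $0$ and for $\Phi_0$. The entry of $\tilde K$ at $z_0$ is then within $\delta$ of both $e^{2\pi i\alpha}$ and $e^{2\pi i\alpha'}$, with $|\alpha|\le\eps$ and $|\alpha'-3\eps|\le\eps$. These two numbers are at least $4\eps>2\delta$ apart, a contradiction.
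\end{proof}

\subsection{Two materials in three dimensions}

In space, fast channels can pass one another without meeting. We use this to write an arbitrary pattern of vector orthogonality into the traveltimes.

In this subsection lengths are multiplied by $N$ and times by $2N$. The grid cubes then have side $1$, the surface is $x_3=-2N$, and the two slownesses are $1$ and $2$. Let $q\ge1$, and let $G,P$ be powers of two with $G$ large and $16qG\le P\le N/100$. Put
\[
X_0=P\Z^3\cap[N/2,3N/4]^3,\qquad Y_0=\bigl(P\Z^2\cap[0,N/4]^2\bigr)\times\{-2N\}.
\]
Let $\lambda(x)=x_1+x_2+x_3$, and define the \emph{excess}
\[
E(x,y)=\tau(x,y)-\lambda(x)+\lambda(y).
\]

\begin{lemma}\label{lem:medium}
For any labels $a:X_0\to\{0,1\}^q$ and $b:Y_0\to\{0,1\}^q$, there is a medium with slownesses $1$ and $2$, constant on grid cubes, such that for $x\in X_0$ and $y\in Y_0$,
\[
\begin{aligned}
-C_0\le E(x,y)&\le0&&\text{if }a(x)\cdot b(y)\ne0,\\
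G/50\le E(x,y)&\le2G&&\text{if }a(x)\cdot b(y)=0.
\end{aligned}
\]
Here $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
\emph{The network.} For $1\le i\le q$, put $c_i=3N/8+iG$ and $h_i=-2N+iG$. The $i$th \emph{comb} consists of the following segments, where $y_2$, $x_2$ and $x_3$ run over the coordinates that occur in $Y_0$ and $X_0$:
\[
\begin{array}{rcl}
(0,\,y_2+iG,\,h_i)&\to&(c_i,\,y_2+iG,\,h_i),\\
(c_i,\,0,\,h_i)&\to&(c_i,\,c_i,\,h_i),\\
(c_i,\,c_i,\,h_i)&\to&(c_i,\,c_i,\,N),\\
(c_i,\,c_i,\,x_3-iG)&\to&(c_i,\,N,\,x_3-iG),\\
(c_i,\,x_2-iG,\,x_3-iG)&\to&(N,\,x_2-iG,\,x_3-iG).
\end{array}
\]
For all $y\in Y_0$ and $x\in X_0$, add the \emph{stems} $y\to y+(0,0,qG)$ and $x-(0,0,qG)\to x$. Also add the \emph{spurs}
\[
\begin{aligned}
y+(0,0,iG)&\to y+(0,iG,iG)&&\text{if }b_i(y)=1,\\
x-(0,iG,iG)&\to x-(0,0,iG)&&\text{if }a_i(x)=1.
\end{aligned}
\]

All segments are parallel to an axis, have endpoints in $G\Z^3$, and point in the direction of increasing $\lambda$. Horizontal segments with different indices $i$ lie at different heights. The vertical segment of a comb meets only that comb, and a stem meets only its own spurs. Segments that meet are perpendicular. It follows that a directed path in the network runs along at most nine segments. It also follows that there is a directed path from $y$ to $x$ if and only if $a_i(x)=b_i(y)=1$ for some $i$.

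The \emph{tube} of a segment is its closed neighborhood of radius $1$ in the maximum norm. Give the tubes slowness $1$, and the rest of $H$ slowness $2$.

\emph{Upper bounds.} A directed path from $y$ to $x$ takes time $\lambda(x)-\lambda(y)$. In all cases one can follow the first comb, and cross at most two missing spurs of length $G$ at slowness at most $2$. This gives both upper bounds.

\emph{Lower bounds.} Let $\gamma$ be a curve from $y$ to $x$. Put $p_1=y$, and let $T_1$ be the tube of its stem. Given $p_j$ and $T_j$, let $p_j'$ be the last point of $\gamma$ in $T_j$. If $\gamma$ ends there, stop and put $r=j$. Otherwise let $p_{j+1}$ be the first point, from $p_j'$ on, that lies in a tube $T_{j+1}$ not yet used. Between $p_j'$ and $p_{j+1}$ the curve is outside all tubes. So its time is at least
\[
\sum_{j\le r}|p_j'-p_j|+2\sum_{j<r}|p_{j+1}-p_j'| .
\]

Call the terms of the first sum \emph{steps}, and those of the second \emph{jumps}. The excess of a term is its value minus the corresponding increase of $\lambda$. A step with signed displacement $u$ along its segment has excess at least $|u|-u-4$. A jump of length $g$ has excess at least $(2-\sqrt3)g\ge g/4$.

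Call a jump \emph{long} if its length is at least $G/10$. If the $j$th jump is not long, the segments of $T_j$ and $T_{j+1}$ are at distance less than $G$. They therefore meet, at a point $J_j\in G\Z^3$. Along these segments, the coordinates of $p_j'$ and $p_{j+1}$ are within $G/10+1$ of that of $J_j$. Put $J_0=y$ and $J_r=x$. Call the $j$th step \emph{reversed} if $J_{j-1}$ and $J_j$ are both defined and $\lambda(J_j)<\lambda(J_{j-1})$. A reversed step has $u\le-G/2$, and so has excess at least $G-4$.

Let $D$ be the number of long jumps plus the number of reversed steps. Between two such events, the points $J_j$ follow a directed path. The tubes are distinct, and at most three segments pass through a point, so this stretch has $O(1)$ steps. Hence $r\le C(D+1)$, and the excess of $\gamma$ is at least
\[
DG/40-4r\ge DG/40-4C(D+1).
\]
For large $G$ this is at least $-C_0$, and it is at least $G/50$ if $D\ge1$. If $D=0$, there is a directed path from $y$ to $x$, so $a(x)\cdot b(y)\ne0$.
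\end{proof}

To include the source, choose $x_s\in Y_0$ and reserve one coordinate of the labels. Set it equal to $1$ for $x_s$ and for all $x\in X_0$, and to $0$ for the other receivers, which form a set $Y_1$. Then $-C_0\le E(x,x_s)\le0$. Take $G$ to be the power of two in $[\log^3N,2\log^3N)$.

We have $\lambda\in P\Z$ on $X_0\cup Y_0$, and the tolerance $1/N$ has become $2$. So for $x\in X_0$, $y\in Y_1$ and $|t-\Phi(x,y)|\le2$,
\begin{equation}\label{eq:late}
\begin{aligned}
a(x)\cdot b(y)=0&\ \Longrightarrow\ t\in[G/100,\,3G]+P\Z,\\
a(x)\cdot b(y)\ne0&\ \Longrightarrow\ t\in[-2C_0-2,\,2]+P\Z .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following bound of Nechiporuk, Mehlhorn and Pippenger; see \cite[Section 3]{JS}. If a Boolean matrix has $Z$ ones and no $s\times s$ submatrix of ones, then every circuit of OR gates that computes its action has at least $Z/s^2$ wires.

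Let $s=\lceil20\ln N\rceil$ and $q=s^2+1$, and take $P$ as small as allowed. On $X_0\cup Y_1$, set each unreserved label coordinate to $1$ independently with probability $1/s$. Let $\mathcal M(x,y)=1$ if $a(x)\cdot b(y)=0$, and $\mathcal M(x,y)=0$ otherwise.

Each entry equals $1$ with probability $(1-s^{-2})^{s^2}\ge\frac14$. So with probability at least $\frac17$, at least one eighth of the entries are ones. A given $s\times s$ submatrix consists of ones with probability at most
\[
\bigl(1-(1-1/e)^2\bigr)^{s^2}\le e^{-s^2/3}.
\]
There are at most $N^{5s}$ such submatrices, and $N^{5s}e^{-s^2/3}\to0$. Hence some choice of labels gives at least $cN^5/P^5$ ones and no $s\times s$ submatrix of ones. Take the corresponding medium.

In a positive scheme, substitute a variable $u_y$ for every sample $F_y(t)$ with $y\in Y_1$ and $t\in[G/100,3G]+P\Z$. Substitute $0$ for all other samples. By \eqref{eq:late}, the outputs on $X_0$ become nonnegative linear forms in the $u_y$ whose matrix has the same support as $\mathcal M$. Delete the wires with coefficient zero and replace the operations by OR gates. This gives a circuit for $\mathcal M$. The number of operations is thus at least $cN^5/(P^5s^2)-N^3$, and $P=O(\log^5N)$.
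\end{proof}

The same media say something about algorithms that use cancellation.

\begin{proposition}
Let $0<\kappa\le2$. Suppose that an algorithm takes a medium as in Theorem~\ref{thm:lower}, given as an array of $O(N^3)$ cubes with $\sigma=1$ outside, and performs migration with $(\eps,\delta)=(1,N^{-3})$ in $O(N^{5-\kappa})$ operations. Then one can decide whether two lists of $n$ vectors in $\{0,1\}^k$ contain an orthogonal pair in $n^{2-\kappa/3}(k\log n)^{O(1)}$ operations.
\end{proposition}

\begin{proof}
Take $q=k+1$ and $N=n^{1/3}(k\log n)^{O(1)}$ such that $|X_0|\ge n$. Label $X_0$ with the first list. Split the second list into $O(n^{1/3})$ groups, and label $Y_1$ with each group in turn. Repeat vectors to fill unused places.

Take a Gevrey bump equal to $1$ on $[\frac1{100},3]$ and supported in $[\frac1{200},4]$. Dilate it by $G$, periodize it with period $P$, and interpolate it at the integers by a trigonometric polynomial $F$ of degree $P/2$. The error is at most $Ce^{-c\sqrt G}\le N^{-3}$. In the original units, $F$ has integer frequencies in $[-N,N]$, and the moduli of its coefficients have a bounded sum.

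Use the trace $F$ on $Y_1$ and the trace $0$ elsewhere. By \eqref{eq:late}, the image at $x\in X_0$ is within $O(1/N)$ of the number of $y\in Y_1$ with $a(x)\cdot b(y)=0$. The total cost is $O(n^{1/3}N^{5-\kappa})$.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{Amplitudes and several sources}

An amplitude that is a sum of $r$ products $\alpha(x)\beta(y,\omega)$ multiplies the evaluation cost by $r$. In Theorem~\ref{thm:convex}, one may instead freeze the amplitude on each set $Q\times I$ and absorb it into the sparse matrix. This costs nothing, and the additional entrywise error is the oscillation of the amplitude on $Q\times I$. With $N^{d-1}$ sources, treating the sources one at a time is quasilinear in the size $N^{2d-1}$ of the data.

\subsection{Limitations}

The guarantee \eqref{eq:scheme} is a backward error for every entry. It is not a relative error in operator norm. We have not optimized the logarithmic factors, and we report no numerical experiments. The planar algorithm is much the simpler of the two to implement.

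Theorem~\ref{thm:convex} treats the values of $\Phi$ and $\Psi$ as given. For $d\ge3$ we do not know how to produce the required traveltimes from the medium within the same bound. Theorem~\ref{thm:lower} is restricted to positive schemes, and the complexity for H\"older media in three dimensions remains open. Finally, first arrivals are not always the most energetic ones in complex media \cite{Bevc}. Our results concern the cost of computing \eqref{eq:mig}, and not its adequacy as a physical model.

\appendix
\section{Phases with a Control Function}

The facts below are classical; see \cite{CS} for semiconcavity.

If $C|z|^2-\Phi$ is convex, then $\Psi=2C|z|^2-\Phi$ controls $\Phi$. This hypothesis passes to the infimum of a family that satisfies it with one constant $C$. Suprema are handled by changing signs. This covers $C^{1,1}$ phases and their envelopes.

Let $\Phi(x,\xi)$ be homogeneous of degree one in $\xi$ and $C^2$ for $\xi\ne0$. On bounded sets, its Hessian applied to $(w,w')$ is at most
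\[
C\bigl(|w|^2+|w'|^2+|w'_\perp|^2/|\xi|\bigr)
\]
in modulus, where $w'_\perp$ is the component of $w'$ orthogonal to $\xi$. The last term is the Hessian of $|\xi|$. So with $\Psi=C(|x|^2+|\xi|^2+|\xi|)$, both $\Psi\pm\Phi$ are convex on segments that avoid $\xi=0$. For $d\ge2$ these segments are dense, and convexity follows by continuity.

Finally, let $\sigma$ be as in Corollary~\ref{cor}(b). Let $x\in[-1,2]^d$, and let $y$ be a surface point in a fixed bounded set. Take a nearly optimal curve $\gamma$ from $x$ to $y$, parametrized by arclength. Its length lies between $1$ and a constant. Let $w\in\R^d$, let $w'$ be parallel to the surface, and assume that $\kappa=|(w,w')|\le\frac14$. Put
\[
b(t)=\vartheta(t)w+(1-\vartheta(t))w',\qquad\vartheta(t)=\max(0,1-2t).
\]
The curves $\gamma\pm b$ stay in $H$ and join $x\pm w$ to $y\pm w'$. We have $|b|\le\kappa$, $|b'|\le4\kappa$ and
\[
|\gamma'\pm b'|\le1\pm\gamma'\cdot b'+8\kappa^2 .
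\]
With $\sigma_\pm=\sigma(\gamma\pm b)$, semiconcavity and the Lipschitz bound give
\[
\sigma_+|\gamma'+b'|+\sigma_-|\gamma'-b'|
\le(\sigma_++\sigma_-)(1+8\kappa^2)+(\sigma_+-\sigma_-)\,\gamma'\cdot b'
\le2\sigma(\gamma)+C\kappa^2 .
\]
Integrating, we obtain
\[
\tau(x+w,y+w')+\tau(x-w,y-w')-2\tau(x,y)\le C\kappa^2 .
\]
Since $\tau$ is continuous, $C|z|^2-\Phi$ is convex on $U$ for the phase \eqref{eq:migphase}. The control function $2C|z|^2-\Phi$ requires no information beyond $C$ and the values of $\Phi$.

\end{document}
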